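# How many comparisons does Lepski's method need with beta kernels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lepski-type rule selects a bandwidth by asking whether distances between estimators exceed given thresholds. We determine how many such questions are needed for beta kernel density estimators, when the rule uses the sample only through the answers. The loss and the distances are in $L^p$, $1\le p\le2$. The density belongs to a Hölder ball of known radius and unknown smoothness $\beta\in[\gamma_0,2]$, and the bandwidths lie in $[n^{-2/(2\gamma_-+1)},1]$, where $0<\gamma_-<\gamma_0<2$ are fixed. The least number of comparisons that allows minimax adaptation is equivalent to
$$2\sqrt{J\Big(\frac1{2\gamma_0+1}-\frac15\Big)\log n},\qquad J=\int_{\log2}^\infty\frac{\log(e^w-1)}{w^3}\,\mathrm dw .$$
If the budget $m\ge1$ is smaller than this by a fixed proportion, the best rule loses a factor $n^{\Theta(1/m)}$ in the rate. The lower bound covers randomized rules and the expected number of comparisons.

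**Mathematics Subject Classification.** 62G05, 62G07, 62G20, 68Q17.

**Keywords and phrases.** Beta kernels, adaptive estimation, Lepski's method, lower bounds, decision trees.

## 1. Introduction

The subject of this paper is the cost of selecting the bandwidth of a beta kernel estimator. Chen [7] proposed these estimators for densities on $[0,1]$, where convolution kernels are biased near the endpoints. Their minimax properties were established in [4] and completed in [3].

Bertin and Klutchnikoff [5] constructed an adaptive beta kernel estimator in the $L^1$ and $L^2$ losses. Following Lepski [14], they compare estimators two by two on a grid of about $(\log n)^2$ bandwidths. They modify Lepski's rule so that it stops at the first failed comparison, and they put forward computing time as the main advantage of their method over cross-validation. On a smooth density, however, no comparison is likely to fail, and the rule makes of the order of $(\log n)^4$ of them. We ask how far this number can be reduced.

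Several reductions are known in other settings. On a geometric grid, the methods of [14] and of Goldenshluger and Lepski [8] involve of the order of $(\log n)^2$ distances. Lacour, Massart and Rivoirard [12] compare each estimator with a single undersmoothed one, which leaves of the order of $\log n$ distances. In inverse problems, Bauer [2] compares only nearby estimators, under an additional regularity assumption on the solution. All these methods may visit the whole grid.

Less is known about lower bounds. The closest work is that of Blanchard, Hoffmann and Reiß [6]. They show that rules which monitor the residuals of a spectral cut-off estimator cannot always adapt, because a signal can be hidden in the noise. Lacour and Massart [11] give a lower bound on the penalties of a comparison method, and model selection under a computational budget is studied in [1]. We know of no earlier lower bound on the number of comparisons.

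Our goal is to find this number. We allow a rule to choose each pair of bandwidths and each threshold in the light of the previous answers, but give it no other access to the sample. For $1\le p\le2$, and for the ranges of smoothness and bandwidth fixed in Section 2, we prove that the least number of comparisons is equivalent to an explicit multiple of $\sqrt{\log n}$. The transition is abrupt: removing a fixed proportion of these comparisons costs a factor of at least $\exp(c\sqrt{\log n})$ in the rate.

Let us explain the square root. The stochastic part of the distance between two beta kernel estimators is, to first order, a known quantity times an unknown functional $V(f)$ of the density. If $V(f)$ is known with precision $e^{-r}$, one comparison can control the bias over $r$ consecutive units of the logarithmic bandwidth scale. Reaching this precision takes of the order of $r$ comparisons, so that the total is of order $r+(\log n)/r$. The exact constant comes from doing both tasks with the same comparisons.

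Three ideas are borrowed. Removing the noise level from a comparison with an undersmoothed estimator is the principle of [12]. Perturbations with random signs are classical in nonparametric testing [9]. The unbalanced search that we use comes from coding and searching with unequal costs [10, 16].

Section 2 describes the model and the class of rules. Section 3 presents an optimal rule and states the results, which are proved in Section 4. The auxiliary results are gathered in Section 5.

## 2. Statistical model

### 2.1. Density estimation

We observe independent variables $X_1,\dots,X_n$ with common density $f$ on $[0,1]$. The beta kernel estimator with bandwidth $b$ is
$$\tilde f_b(t)=\frac1n\sum_{i=1}^nK_{t,b}(X_i),\qquad K_{t,b}(x)=\frac{x^{t/b}(1-x)^{(1-t)/b}}{B\big(\frac tb+1,\frac{1-t}b+1\big)} .$$
Its expectation is $T_bf(t)=\int_0^1K_{t,b}(x)f(x)\,\mathrm dx$.

### 2.2. Assumption on the density

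We fix $p\in[1,2]$, $L>0$ and $0<\gamma_-<\gamma_0<2$. Let $m_\beta$ be the largest integer strictly smaller than $\beta$. The class $\Sigma(\beta)$ consists of the densities on $[0,1]$ such that
$$|f^{(m_\beta)}(x)-f^{(m_\beta)}(y)|\le L|x-y|^{\beta-m_\beta}\qquad\text{for all }x,y\in[0,1].$$
We assume that $f\in\Sigma(\beta)$ for some unknown $\beta\in[\gamma_0,2]$. Such a density is bounded by $Q=L+3$ (Lemma 5.1).

### 2.3. Minimax estimation

The minimax rate on $\Sigma(\beta)$ is $\varphi_n(\beta)=n^{-\beta/(2\beta+1)}$, and $\tilde f_b$ attains it for $b=n^{-2/(2\beta+1)}$ (see [3, 4]). It is convenient to index bandwidths by their *scale* $s$. We set
$$b(s)=e^{-2s},\qquad \nu_s=\big(n\sqrt{b(s)}\big)^{-1/2}=(e^s/n)^{1/2},\qquad s(\beta)=\frac{\log n}{2\beta+1}.$$
At scale $s$, the bias is at most of order $e^{-\beta s}$ and the stochastic term is of order $\nu_s$. They balance at $s(\beta)$:
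$$e^{-\beta s(\beta)}=\nu_{s(\beta)}=\varphi_n(\beta).\tag{2.1}$$
Note also that $b(s)\le\nu_s$ for $s\ge s(2)$. The useful scales fill an interval of length
$$W_n=s(\gamma_0)-s(2)=\Big(\frac1{2\gamma_0+1}-\frac15\Big)\log n .$$

### 2.4. Adaptive estimation by comparisons

Let $\mathcal B_n=[n^{-2/(2\gamma_-+1)},1]$. A *comparison* is a question of the form
$$\|\tilde f_b-\tilde f_{b'}\|_p\le\tau\ ?\qquad(b,b'\in\mathcal B_n,\ b<b',\ \tau\in\mathbb R).$$
A *comparison rule* asks finitely many such questions and then returns a bandwidth $\hat b\in\mathcal B_n$. Each triple $(b,b',\tau)$, the decision to stop and the output are functions of the previous answers. They may also depend measurably on a random seed independent of the sample. Given the seed, a rule is therefore a binary tree whose leaves carry bandwidths. The procedure of [5] and Lepski's original rule are of this form.

We denote by $N$ the number of comparisons made. The quality of the rule is measured by
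$$\Lambda_n=\sup_{\beta\in[\gamma_0,2]}\ \sup_{f\in\Sigma(\beta)}\varphi_n^{-1}(\beta)\big(\mathbb E_f\|\tilde f_{\hat b}-f\|_p^p\big)^{1/p}.$$
A sequence of rules is *adaptive* if $\limsup_n\Lambda_n<\infty$.

## 3. Procedure of estimation and main results

For $x\in[0,1)$, let $\lambda(x)>0$ be the solution of
$$e^{-(1-x)/\lambda(x)}+e^{-1/\lambda(x)}=1,\tag{3.1}$$
and let $\lambda(x)=0$ for $x\ge1$. This is Shannon's equation [16] for two letters with costs $1-x$ and $1$. On $[0,1]$, the function $\lambda$ decreases continuously from $1/\log2$ to $0$, with inverse $\lambda\mapsto\lambda\log(e^{1/\lambda}-1)$. We define
$$J=\int_0^1\lambda(x)\,\mathrm dx=\int_{\log2}^\infty\frac{\log(e^w-1)}{w^3}\,\mathrm dw\approx0.997,\qquad N_n^*=2\sqrt{JW_n}.$$

Our rule uses the normalized distances
$$S(s,\ell)=\frac{\|\tilde f_{b(s)}-\tilde f_{b(s-\ell)}\|_p}{\varkappa(\ell)\,\nu_s},\qquad\varkappa(\ell)=\Big(\frac{1+e^{-\ell}}{\sqrt2}-\frac2{\sqrt{1+e^{2\ell}}}\Big)^{1/2},\qquad\ell\ge1,$$
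for which $1/5\le\varkappa^2(\ell)\le1$. Let $G$ be a standard Gaussian variable. When the bias is negligible, $S(s,\ell)$ is close to
$$V=V(f)=\Big(\mathbb E|G|^p\int_0^1\frac{f(t)^{p/2}}{(2\pi t(1-t))^{p/4}}\,\mathrm dt\Big)^{1/p}\in[0,Q].$$
We set $R=\sqrt{W_n/J}$, $\eta=e^{-R}$ and $\ell_0=\max(1,2\log C_0)$, where $C_0$ is the constant of Lemma 5.5. The rule is defined for $n$ large and has three steps.

### 3.1. An unbalanced search

The first step searches for $V$ and increases the bandwidth at the same time. Its state is a scale $s_i$ and a tentative interval $[v_i,v_i+Qe^{-r_i}]$ for $V$. It starts from $s_0=s(\gamma_0)$ and $v_0=r_0=0$.

As long as $r_i<R-1$ and $s_i-s(2)\ge R$, set
$$\pi_i=\exp\Big(-\frac{1-r_i/R}{\lambda(r_i/R)}\Big),\qquad\tau_i=v_i+\pi_iQe^{-r_i},$$
and ask whether $S(s_i,r_i+1)\le\tau_i$. The next state is
$$(s_{i+1},v_{i+1},r_{i+1})=\begin{cases}(s_i-r_i-1,\ v_i,\ r_i-\log\pi_i)&\text{if the answer is yes},\\ (s_i,\ \tau_i,\ r_i-\log(1-\pi_i))&\text{if it is no}.\end{cases}$$
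Let $I$ be the index of the last state.

### 3.2. Checking the search

A negative answer may be due to the bias, in which case $v_i$ may overshoot $V$. We detect this with the undersmoothed statistic $S_*=S(s(\gamma_-),1)$. Let
$$j=\max\{i\le I:\ S_*>v_i-3\eta\}.$$
This set contains $0$. Since $(v_i)$ is nondecreasing, $j$ is found by bisection with at most $\lceil\log_2(I+1)\rceil$ comparisons.

### 3.3. Choice of the bandwidth

The last step uses a routine $\mathcal F(s,\underline s,v,r)$. As long as $s-\underline s>4\ell_0$, it sets $\ell=\min\{r,(s-\underline s)/4\}$ and asks whether
$$S(s,\ell)\le v+5Qe^{-\ell}.$$
If so, it replaces $s$ by $s-\ell$. If not, it replaces $\underline s$ by $s-3\ell$. At the end it returns $\hat b=b(s)$.

* **Case A:** $j=I$ and $r_I\ge R-1$. We run $\mathcal F(s_I,s(2),v_I,R)$.
* **Case B:** otherwise. With $\lceil\sqrt R/\log2\rceil$ bisection steps, we find $v$ such that $|v-\min(S_*,Q)|\le Qe^{-\sqrt R}$. We then run $\mathcal F\big(s_j,\max\{s(2),s_j-3R\},v,\sqrt R\big)$.

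### 3.4. Statement of the results

All statements refer to the model of Section 2, and the constants may depend on $p$, $L$, $\gamma_0$ and $\gamma_-$. The main result is the following lower bound.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le m\le(1-\varepsilon)N_n^*$. Every comparison rule such that $\sup_{f\in\Sigma(2)}\mathbb E_fN\le m$ satisfies*
$$\Lambda_n\ge n^{c/m}.$$

The threshold $N_n^*$ is attained.

**Theorem 3.2.** *For $n$ large enough, the rule of Sections 3.1–3.3 satisfies $\Lambda_n\le C$ and, for every sample,*
$$N\le N_n^*+C(\log n)^{1/4}.$$

Thus adaptation needs $(1+o(1))N_n^*$ comparisons, whether they are counted in the worst case or in expectation. The next result shows that the exponent in Theorem 3.1 has the right order, and that the square root is due to the unknown value of $V(f)$.

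**Proposition 3.3.** *Let $n$ be large enough.*

(i) *For every integer $1\le m\le W_n$, there is a rule with $N\le m$ and $\Lambda_n\le C\exp(W_n/(2m))$.*

(ii) *There is a rule which, given the value of $V(f)$, achieves $\Lambda_n\le C$ with $N\le C\log\log n$.*

The proofs rest on a two-sided counterpart of the concentration inequality of [5, Proposition 3.2]. Let $b=b(s)\in\mathcal B_n$ and $\nu=\nu_s$. We consider two kinds of kernels:
$$\text{(a)}\ \ H_t=\frac{K_{t,b}-K_{t,b'}}{1-b/b'}\ \text{ with }b<b'\le1,\text{ and }f_\circ=0;\qquad\text{(b)}\ \ H_t=K_{t,b},\text{ and }f_\circ=f.\tag{3.2}$$
We write $Hf(t)=\int_0^1H_t(x)f(x)\,\mathrm dx$ and $\Phi(y,\sigma)=\mathbb E|y+\sigma G|^p$, and we set
$$D=\Big\|\frac1n\sum_{i=1}^nH_\cdot(X_i)-f_\circ\Big\|_p,\qquad\sigma_f^2(t)=\frac{f(t)}n\int_0^1H_t^2(x)\,\mathrm dx,\qquad M(f)=\Big(\int_0^1\Phi(Hf-f_\circ,\sigma_f)\Big)^{1/p}.$$

**Proposition 3.4.** *There exists $\kappa>0$ such that, for $n$ large enough, for all kernels (3.2), all $\beta\in[\gamma_0,2]$ and all $f\in\Sigma(\beta)$,*
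$$\mathbb P_f\big(|D-M(f)|>n^{-\kappa}(\nu+b)\big)\le\exp(-n^\kappa).$$

### 3.5. Comments

For $p=2$, the range of smoothness in [5] approaches $(1/2,2]$, which gives $N_n^*\approx1.09\sqrt{\log n}$. As $\gamma_0\to0$, the constant tends to about $1.79$. These values are asymptotic, and we make no claim for moderate sample sizes.

Theorem 3.1 counts comparisons and is not a bound on the running time of arbitrary algorithms. It does not apply to selectors which use the numerical values of the distances, or which estimate $V(f)$ directly from the sample. The form of the kernel also matters: for convolution kernels in $L^2$, the leading variance term does not depend on $f$, so there is no unknown $V(f)$.

## 4. Proof of main results

From now on, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $p,L,\gamma_0,\gamma_-$ and, in Section 4.1, on $\varepsilon$. We always assume that $n$ is large enough, and we write $W=W_n$ and $N^*=N_n^*$.

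### 4.1. Proof of Theorem 3.1

On a one-parameter family of smooth densities, every rule reduces to a binary search for the parameter. We show that a short search leaves many scales unexamined, and we hide a perturbation at one of them.

Set $k=\lfloor m/(1-\varepsilon/2)\rfloor$. Then $1\le k\le2m$ and $k\le(1-\varepsilon/2)N^*$. By Markov's inequality,
$$\mathbb P_f(N\le k)\ge\varepsilon/2\qquad\text{for all }f\in\Sigma(2).\tag{4.1}$$

*Reduction to a binary search*

Let $f_\theta=1+\theta q$, $\theta\in\Theta=[\theta_0,2\theta_0]$, be the polynomial densities of degree $d$ given by Lemma 5.6. Fix the seed and consider a node $\omega$ of the tree, with bandwidths $b=b(s_\omega)<b'$. Its question can be written $D\le\tau_\omega$ for the kernel (3.2a). Let $M_\omega$ be the corresponding functional $M$, and set
$$\mu_\omega=\nu_{s_\omega}+b',\qquad\theta_\omega=\sup\{\theta\in\Theta:M_\omega(f_\theta)\le\tau_\omega\},\qquad z_\omega=\log\frac{\theta_0}{|\theta-\theta_\omega|},$$
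with $\sup\emptyset=\theta_0$. Lemma 5.6 gives
$$\begin{cases}M_\omega(f_\theta)\le\tau_\omega-c\mu_\omega e^{-z_\omega}&\text{if }\theta<\theta_\omega,\\ M_\omega(f_\theta)\ge\tau_\omega+c\mu_\omega e^{-z_\omega}&\text{if }\theta>\theta_\omega.\end{cases}\tag{4.2}$$

The *ideal path* of $\theta$ starts at the root, answers yes at $\omega$ if and only if $\theta\le\theta_\omega$, and stops at a leaf or after $k$ answers. Let $\mathcal Y$ be the set of nodes at which it answers yes.

Draw $\theta$ uniformly on $\Theta$, independently of the seed. We apply Lemma 5.7 with $K=N^*$, noting that $k^2/(4J)\le(1-\varepsilon/2)^2W$. With probability $1-o(1)$,
$$z_\omega\le N^*\ \text{ along the ideal path},\qquad\sum_{\omega\in\mathcal Y}z_\omega\le(1-\varepsilon/2)W.\tag{4.3}$$
When (4.3) holds, the margins in (4.2) are much larger than $n^{-\kappa}\mu_\omega$. By Proposition 3.4, a sample from $f_\theta$ then follows the ideal path with probability at least $1-k\exp(-n^\kappa)$.

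Let $\mathcal G$ be the event that (4.3) holds and that the ideal path ends at a leaf. It depends only on the seed and on $\theta$, and (4.1) shows that $\mathbb P(\mathcal G)\ge\varepsilon/4$. On $\mathcal G$, let $b^\circ=b(s^\circ)$ be the bandwidth carried by this leaf.

*Construction of the perturbation*

Fix $\delta\in(0,1/200)$ such that
$$14\delta\log n+8\delta JW\le\varepsilon W/4,\tag{4.4}$$
a condition which does not depend on $n$. Fix an integer $A>d$ with $(A-1)\delta\ge2$. Let $\psi$ be the $A$-th derivative of a smooth function with compact support in $(0,1)$, normalized by $\|\psi\|_\infty=1$.

Set $u=\delta(\log n)/k$. Independently of the seed and of $\theta$, draw $\zeta$ uniformly on $[s(2)+\delta\log n,\ s(\gamma_0)-\delta\log n]$, and draw independent uniform signs $\epsilon_i$. Define $\beta\in[\gamma_0,2]$ by $s(\beta)=\zeta+u$, and let
$$g(x)=a\sum_i\epsilon_i\psi(e^\zeta x-i),\qquad a=c_Le^{-\beta\zeta}.$$
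The sum runs over the integers $i$ such that $e^{-\zeta}[i,i+1]\subset[1/4,3/4]$.

The Hölder constant of order $\beta$ of $g$ is at most $Cc_L$. We choose $c_L\le1$ so that it is at most $L/2$. Since $\int g=0$ and $a\le n^{-\gamma_0/5}$, we have $f_\theta+g\in\Sigma(\beta)$. By (2.1), $a=c_Le^{\beta u}\varphi_n(\beta)=c_Le^{(\beta+1/2)u}\nu_\zeta$. Hence, for every $s$,
$$a\ge c_Le^{\gamma_0u}\varphi_n(\beta),\qquad c_L\nu_\zeta\le a\le\nu_s\,e^{3u+(\zeta-s)/2}.\tag{4.5}$$
For any kernel (3.2) at scale $s$, $A$ integrations by parts and Lemma 5.2(iv) give
$$\|Hg\|_\infty\le Ca\,e^{-A(\zeta-s)}.\tag{4.6}$$

We call $\zeta$ *free* if it belongs to none of the intervals
$$[\,s_\omega-z_\omega-6u-\delta N^*,\ s_\omega+6u+\delta N^*\,],\qquad\omega\in\mathcal Y.$$
On $\mathcal G$, their total length is at most $(1-\varepsilon/2)W+12\delta\log n+8\delta JW$. By (4.4), $\zeta$ is then free with conditional probability at least $\varepsilon/4$.

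*A perturbation at a free scale is not detected*

Fix the seed and $\theta$ such that $\mathcal G$ holds, and fix a free $\zeta$. We claim that a sample from $f=f_\theta+g$ follows the ideal path of $\theta$ with probability $1-o(1)$, the probability being taken over the signs and the sample.

Consider a node $\omega$ of this path. We drop the index $\omega$ and write $\nu=\nu_s$ and $\sigma=\sigma_{f_\theta}$. Let
$$\widetilde M=\Big(\int_0^1\Phi(Hf_\theta+Hg,\sigma)\Big)^{1/p}.$$
Since $|\sigma_f-\sigma|\le Ca\sigma$, Minkowski's inequality gives $|M(f)-\widetilde M|\le Cn^{-\gamma_0/5}\nu$. It remains to compare $\widetilde M$ with $M(f_\theta)$.

Suppose first that $\zeta>s+6u+\delta N^*$. By (4.5) and (4.6),
$$|\widetilde M-M(f_\theta)|\le\|Hg\|_\infty\le C\nu e^{-(A-1)(\zeta-s)}\le C\mu e^{-2N^*}.\tag{4.7}$$

Suppose now that $\zeta\le s+6u+\delta N^*$. Then $a\le n^{7\delta}\nu$ by (4.5). Set $\chi=\partial_y\Phi(Hf_\theta,\sigma)$ and $Z=\int_0^1\chi\,Hg$. Lemmas 5.3 and 5.6 give $\|\chi\|_2\le C\mu^{p-1}$. The operator $H$ is bounded on $L^2$ by Lemma 5.2(ii), and the terms of $g$ have disjoint supports. Averaging over the signs, we obtain
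$$\mathbb EZ^2\le a^2e^{-\zeta}\|H^*\chi\|_2^2\le Cn^{14\delta-1/5}\mu^{2p}\le Cn^{-1/10}\mu^{2p}.$$
Thus $|Z|\le n^{-1/40}\mu^p$ outside an event of probability at most $Cn^{-1/20}$.

By Lemma 5.2, $\sigma\ge c\nu$ and $\|Hg\|_\infty\le Ca$. Taylor's formula and Lemma 5.3 then yield
$$0\le\widetilde M^p-M(f_\theta)^p-Z\le Ca^2\nu^{p-2}.$$
Since $M(f_\theta)\ge c\mu$, it follows that
$$-C\mu n^{-1/40}\le\widetilde M-M(f_\theta)\le C\mu\big(n^{-1/40}+(a/\nu)^2\big).\tag{4.8}$$
If the ideal answer is no, only the left inequality is needed. If it is yes, then $\zeta<s-z-6u-\delta N^*$ because $\zeta$ is free, and (4.5) gives $(a/\nu)^2\le e^{-z-\delta N^*}$.

Recall that $z\le N^*=O(\sqrt{\log n})$. In every case, (4.7) and (4.8) show that replacing $f_\theta$ by $f$ reduces the margin in (4.2) by at most $o(\mu e^{-z})$. Proposition 3.4 and a union bound over the at most $k$ nodes of the path prove the claim.

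*Conclusion*

One of the two events
$$\mathcal G_1=\mathcal G\cap\{s^\circ\ge s(2)+\tfrac\delta2\log n\},\qquad\mathcal G_2=\mathcal G\setminus\mathcal G_1$$
has probability at least $\varepsilon/8$.

On $\mathcal G_1$, the rule undersmooths $f_\theta$. For the kernel (3.2b) at $b^\circ$, Lemma 5.2(iii) gives $M(f_\theta)\ge c\nu_{s^\circ}$. By Proposition 3.4, with probability $1-o(1)$ under $f_\theta$, we have $\hat b=b^\circ$ and
$$\|\tilde f_{\hat b}-f_\theta\|_p\ge c\nu_{s^\circ}\ge cn^{\delta/4}\varphi_n(2).$$

On $\mathcal G_2$, the rule oversmooths $f=f_\theta+g$ whenever $\zeta$ is free. By the claim, $\hat b=b^\circ$ with probability $1-o(1)$. Write
$$\tilde f_{b^\circ}-f=(\tilde f_{b^\circ}-T_{b^\circ}f)+T_{b^\circ}g-(g+P),\qquad P=f_\theta-T_{b^\circ}f_\theta.$$
Here $\zeta-s^\circ\ge\frac\delta2\log n$. The first term has expected squared $L^2$ norm at most $C\nu_{s^\circ}^2\le Cn^{-\delta/2}a^2$. The second is bounded by $Ca/n$, by (4.6). Finally, $P$ is a polynomial of degree at most $d<A$ (see (5.4)), so it is orthogonal to $g$, and
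$$\|g+P\|_p\ge\|g+P\|_1\ge\|g\|_2^2/\|g\|_\infty\ge ca.$$
The loss is therefore at least $ca\ge ce^{\gamma_0u}\varphi_n(\beta)$ with probability $1-o(1)$.

We now average over the seed, $\theta$, $\zeta$ and the signs. As the densities were drawn independently of the seed, we obtain
$$\Lambda_n\ge c\min\big\{n^{\delta/4},\,n^{\gamma_0\delta/(2m)}\big\}.$$
Since $(\log n)/m\ge c\sqrt{\log n}$, the multiplicative constant can be absorbed in the exponent. The theorem follows. $\square$

### 4.2. Proof of Theorem 3.2

*Number of comparisons*

Consider the first step and set $\Delta_i=r_{i+1}-r_i$. By (3.1), the quantity $R\lambda(r_i/R)\Delta_i$ equals $R-r_i$ after a yes and $R$ after a no. In both cases,
$$R\le(s_i-s_{i+1})+R\lambda(r_i/R)\Delta_i.\tag{4.9}$$

Let $w=1/\lambda(1-1/R)$. Then $w\ge\log2$ and $e^{-w}=1-e^{-w/R}\ge1-2^{-1/R}$. Hence $\Delta_i\le w\le C\log R$. Since $\lambda$ is nonincreasing,
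$$\sum_i\lambda(r_i/R)\Delta_i\le\int_0^\infty\lambda(r/R)\,\mathrm dr+\lambda(0)\max_i\Delta_i\le JR+C\log R.$$
The scales $s_i$ stay in $[s(2),s(\gamma_0)]$. Summing (4.9) thus shows that the first step terminates, and that
$$I\le\frac{s(\gamma_0)-s_I}R+JR+C\log R.$$
The second step costs at most $C\log R$ comparisons.

In the routine $\mathcal F$, each comparison reduces $s-\underline s$ by at least $\min\{r,(s-\underline s)/4\}$. For $r\ge2$, it therefore makes at most
$$(s-\underline s)/r+C\log r\tag{4.10}$$
comparisons. The third step thus costs at most $(s_I-s(2))/R+C\log R$ in Case A, and at most $C\sqrt R$ in Case B. Whatever the answers,
$$N\le W/R+JR+C\sqrt R\le N^*+C(\log n)^{1/4}.$$

*A favourable event*

Let $f\in\Sigma(\beta)$. The tree of the rule is deterministic and has at most $\exp(C\sqrt{\log n})$ nodes. Let $\Omega$ be the event on which the conclusions of Lemma 5.5 hold at all its internal nodes, and on which
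$$\|\tilde f_{b(s)}-f\|_p\le\|T_{b(s)}f-f\|_p+C\nu_s\tag{4.11}$$
at all its leaves. By Lemma 5.5 and Proposition 3.4, $\mathbb P_f(\Omega^c)\le\exp(-n^\kappa/2)$. The loss never exceeds $Cn^2$, by Lemma 5.2(i), so $\Omega^c$ is negligible.

We work on $\Omega$. Parts (i) and (ii) of Lemma 5.5 give $|S_*-V|\le\eta$. We say that a move from $s$ to $s-\ell$, with $\ell\ge1$, is *safe* if
$$\|T_{b(s)}f-T_{b(s-\ell)}f\|_p\le C\nu_{s-\ell},$$
with the constant of Lemma 5.5(iii).

*Study of the routine*

Let $\eta_n$ be as in Lemma 5.5, and note that $\eta_n\le\eta$. Suppose that $\mathcal F$ is started with
$$s(2)\le\underline s\le s(\beta),\qquad|v-V|\le4Qe^{-r},\qquad\ell_0\le r\le\log(1/\eta_n).\tag{4.12}$$
Its thresholds then lie between $V+2e^{-\ell}$ and $V+9Qe^{-\ell}$. By Lemma 5.5(iii), all its moves are safe.

If $s-3\ell\ge s(\beta)$, Lemma 5.5(ii) gives
$$S(s,\ell)\le V+\eta_n+C_0e^{-3\ell/2}\le V+2e^{-\ell},$$
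so the answer is yes. The inequality $\underline s\le s(\beta)$ is therefore preserved, and the final scale $\hat s$ satisfies
$$\hat s\le s(\beta)+4\ell_0.\tag{4.13}$$

*Study of the first two steps*

We have $v_j<S_*+3\eta\le V+4\eta$. For $i<j$, this gives
$$\tau_i\le v_j+Qe^{-r_i}\le V+5Qe^{-(r_i+1)}.$$
Hence all the moves leading from $s_0$ to $s_j$ are safe. We now check (4.12).

The upper endpoint $v_I+Qe^{-r_I}$ is either $Q$ or a threshold which received a yes. By Lemma 5.5(i), it is at least $V-\eta$. In Case A, this gives $-4\eta\le V-v_I\le(eQ+1)\eta$, and (4.12) holds.

In Case B, the condition on $v$ is clear, and we must show that $s_j-3R\le s(\beta)$. If $j=I$, the first step stopped because $s_I-s(2)<R$, and this is immediate. If $j<I$, then $v_{j+1}\ge S_*+3\eta>v_j$. The answer at step $j$ was therefore no, and
$$S(s_j,r_j+1)>v_{j+1}\ge V+2\eta.$$
If $s_j-3R$ were larger than $s(\beta)$, Lemma 5.5(ii) would bound the left side by $V+\eta_n+C_0e^{-3R/2}\le V+2\eta$, a contradiction. So (4.12) holds in both cases.

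*Bound on the risk*

The scale $\hat s$ is reached from $s(\gamma_0)\ge s(\beta)$ by a chain of safe moves, each of length at least $1$. At the last scale of this chain which is at least $s(\beta)$, the bias is at most $C\varphi_n(\beta)$ by Lemma 5.1. Adding the remaining moves, we obtain
$$\|T_{\hat b}f-f\|_p\le C\varphi_n(\beta)+C\sum_{i\ge0}\nu_{s(\beta)-i}\le C\varphi_n(\beta).$$
Together with (4.11) and (4.13), this proves the theorem. $\square$

### 4.3. Proof of Proposition 3.3

In both parts we work on the favourable event defined as in Section 4.2.

(i) Let $\ell=W/m$ and $s_i=s(\gamma_0)-i\ell$. For $i=0,\dots,m-1$, ask whether $S(s_i,\ell)\le Q+1+C_0$. Return $b(s_i)$ at the first negative answer, and $b(s_m)$ if there is none.

Let $i^*\le m$ be the last index with $s_{i^*}\ge s(\beta)$. By Lemma 5.5(ii), all the answers before $i^*$ are positive. By (4.11) and the triangle inequality, the loss is at most
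$$\|\tilde f_{b(s_{i^*})}-f\|_p+C\sum_{i\ge i^*}\nu_{s_i}\le C\nu_{s_{i^*}}\le Ce^{\ell/2}\varphi_n(\beta).$$

(ii) Run $\mathcal F(s(\gamma_0),s(2),V,\log(1/\eta_n))$. Condition (4.12) holds, so the risk is bounded as in Section 4.2. By (4.10), $N\le C\log\log n$. $\square$

### 4.4. Proof of Proposition 3.4

Set $Y_i=H_\cdot(X_i)-f_\circ$ and $\bar Y=n^{-1}\sum_iY_i$. Note that $\nu\le\varphi_n(\gamma_-)\le1$.

*Concentration*

We have $nD=\sup_\phi\sum_i\langle\phi,Y_i\rangle$, where $\phi$ runs over a countable subset of the unit ball of the dual of $L^p$. As $p\le2$, this ball is contained in that of $L^2$. Lemma 5.2 gives
$$\|Y_i\|_2\le Cb^{-1/2}=Cn\nu^2,\qquad\mathbb E_f\langle\phi,Y_i\rangle^2\le C,\qquad\mathbb E_f\|Y_i\|_2^2\le Cb^{-1/2}.$$
Let $\epsilon_i$ be independent uniform signs. By symmetrization and the contraction principle [13, Theorem 4.12],
$$\mathbb E_f\sup_\phi\sum_i\langle\phi,Y_i\rangle^2\le Cn+Cb^{-1/2}\,\mathbb E\Big\|\sum_i\epsilon_iY_i\Big\|_2\le Cn^2(n^{-1}+\nu^3).$$
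With $\varsigma=n^{-1/2}+\nu^{3/2}$, Lemma 5.4(i) then gives
$$\mathbb P_f(|D-\mathbb E_fD|\ge y\varsigma)\le Ce^{-cy}\qquad(y\ge1).\tag{4.14}$$
In particular, $|\mathbb E_fD-(\mathbb E_fD^p)^{1/p}|\le C\varsigma$.

*Gaussian approximation*

Let $\alpha=\min(\gamma_0,1)$. By Lemmas 5.1 and 5.2,
$$n\big|\mathrm{Var}\,\bar Y(t)-\sigma_f^2(t)\big|\le C\int_0^1H_t^2(x)|x-t|^\alpha\,\mathrm dx+C\le\frac{Cb^{(\alpha-1)/2}}{\sqrt{t(1-t)}}.$$
The standard deviation of $\bar Y(t)$ therefore differs from $\sigma_f(t)$ by at most $C\nu b^{\alpha/4}$ in $L^2(\mathrm dt)$.

Let $w_b$ be the function defined before Lemma 5.2. By Lemma 5.4(ii), $\bar Y(t)$ can be coupled with a Gaussian variable of the same mean and variance, with an $L^2$ error at most $C/(nw_b(t))$. Moreover, $\int_0^1w_b^{-2}\le Cb^{-1}\log n$. Minkowski's inequality yields
$$\big|(\mathbb E_fD^p)^{1/p}-M(f)\big|\le C\big(\nu^2\sqrt{\log n}+\nu b^{\alpha/4}\big).\tag{4.15}$$

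We have $n^{-1/2}=\nu b^{1/4}\le\nu b^{\alpha/4}$. If $b\le n^{-1/5}$, then $\nu b^{\alpha/4}\le n^{-\alpha/20}\nu$. If $b>n^{-1/5}$, then $\nu\le n^{-1/4}b$. Hence, for $\kappa$ small enough, both $\varsigma$ and the right side of (4.15) are at most $n^{-3\kappa}(\nu+b)$. We conclude by taking $y=n^{3\kappa/2}$ in (4.14). $\square$

## 5. Auxiliary results

**Lemma 5.1.** *If $\xi$ has density $K_{t,b}$ and $b\le4$, then $|\mathbb E\xi-t|\le b$ and $\mathbb E(\xi-t)^2\le5b$. If $f\in\Sigma(\beta)$ with $\beta\in[\gamma_0,2]$, and $b\le1$, then*
$$f\le Q,\qquad|f(x)-f(t)|\le Q|x-t|^{\min(\gamma_0,1)},\qquad\|T_bf-f\|_\infty\le Cb^{\beta/2}.$$

*Proof.* We have $\mathbb E\xi-t=b(1-2t)/(1+2b)$ and $\mathrm{Var}\,\xi\le b/4$.

If $\beta>1$, then $|f'|\le L+2$. Otherwise $|f'|>2$ everywhere, which is incompatible with $f\ge0$ and $\int f=1$. Since $f$ takes the value $1$, the first two bounds on $f$ follow for every $\beta$. Finally, Taylor's formula bounds the bias by $C|\mathbb E\xi-t|+L\,\mathbb E|\xi-t|^\beta$. $\square$

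For $t,x\in(0,1)$, set
$$\mathrm{kl}(t,x)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x},\qquad Z_t(b)=\int_0^1e^{-\mathrm{kl}(t,x)/b}\,\mathrm dx,\qquad w_b(t)=\sqrt{b\big(t(1-t)+b\big)}.$$
Then $K_{t,b}=e^{-\mathrm{kl}/b}/Z_t(b)$.

**Lemma 5.2.** (i) *For $b\le4$, we have $cw_b(t)\le Z_t(b)\le Cw_b(t)$ and $\sup_x\int_0^1K_{t,b}(x)\,\mathrm dt\le C$. If $b\le t(1-t)$, then*
$$Z_t(b)=\sqrt{2\pi bt(1-t)}\,\Big(1+O\Big(\frac b{t(1-t)}\Big)\Big).$$

*Every kernel (3.2) has the following properties, where $b'=b$ in case (b).*

(ii) *$|H_t|\le C(K_{t,4b}+K_{t,b'})\le C/w_b(t)$, and the operator $H$ has norm at most $C$ on $L^2$ and on $L^\infty$.*

(iii) *$c/w_b(t)\le\int_0^1H_t^2(x)\,\mathrm dx\le C/w_b(t)$.*

(iv) *For every integer $A\ge1$, $\int_{1/4}^{3/4}|\partial_x^AH_t(x)|\,\mathrm dx\le C_Ab^{-A/2}$.*

*Proof.* We use the classical inequalities
$$\max\big\{2(x-t)^2,\ (\sqrt x-\sqrt t)^2\big\}\le\mathrm{kl}(t,x)\le\frac{(x-t)^2}{x(1-x)}.\tag{5.1}$$

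(i) Write $\Gamma(z+1)=(z/e)^z\,\Gamma_0(z)$. By Stirling's formula, $\Gamma_0(z)$ is of order $\sqrt{1+z}$ on $[0,\infty)$, and $\Gamma_0(z)=\sqrt{2\pi z}\,(1+O(1/z))$ for $z\ge1$. Both estimates of $Z_t(b)$ follow from
$$Z_t(b)=\frac{\Gamma_0(t/b)\,\Gamma_0((1-t)/b)}{(1+1/b)\,\Gamma_0(1/b)}.$$
For $t\le1/2$, we deduce from (5.1) that $K_{t,b}(x)\le C(bt)^{-1/2}\exp(-(\sqrt t-\sqrt x)^2/b)$. The substitution $y=\sqrt t$ shows that the integral over $t\le1/2$ is bounded. The other half is symmetric.

(ii) Let $e_t(b)=\int(\mathrm{kl}/b)K_{t,b}$. Then
$$b\,\partial_b\log K_{t,b}=\mathrm{kl}/b-e_t(b).\tag{5.2}$$
Since $y\le e^{y/2}$, we have $0\le e_t(b)\le Z_t(2b)/Z_t(b)\le C$.

By (i), $K_{t,b}\le CK_{t,4b}$. This gives the bound on $H_t$ in case (b), and in case (a) when $b'\ge2b$. If $b'<2b$, we write
$$H_t=-\frac1{1-b/b'}\int_b^{b'}\big(\tilde b\,\partial_{\tilde b}K_{t,\tilde b}\big)\frac{\mathrm d\tilde b}{\tilde b},\qquad\text{where }\ \frac{\log(b'/b)}{1-b/b'}\le2.\tag{5.3}$$
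By (5.2), the term in parentheses is at most $CK_{t,4b}$ in absolute value. The integrals of $|H_t(x)|$ in $x$ and in $t$ are thus bounded, and Schur's test gives the operator bounds.

(iii) The upper bound follows from (ii). For the lower bound, assume by symmetry that $t\le1/2$. Write $w=w_b(t)$ and $E_y=\{x:\mathrm{kl}(t,x)\le yb\}$ for $0<y\le1$.

The lower bound in (5.1) shows that $E_y$ has length at most $C\sqrt y\,w$. The upper bound in (5.1), together with $w^2\le b(t+w)$ and $w<2$, shows that $E_y$ contains $[t+yw/16,\ t+yw/8]$.

Since $K_{t,b}\le C/w$, the set $E_y$ has $K_{t,b}$-probability at most $1/2$ for $y$ small enough. Hence $e_t(b)\ge2y_0$ for an absolute constant $y_0\in(0,1)$ and all $b\le1$. For $x\in E_{y_0}$, integrating (5.2) from $b$ to $b'$ gives $K_{t,b'}(x)\le(b/b')^{y_0}K_{t,b}(x)$. As $1-z^{y_0}\ge y_0(1-z)$ on $[0,1]$, we obtain $H_t\ge y_0K_{t,b}\ge c/w$ on $E_{y_0}$. This also holds in case (b), and (iii) follows.

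(iv) On $[1/4,3/4]$, (5.1) gives $|\partial_x\mathrm{kl}|\le C\sqrt{\mathrm{kl}}$, and the higher derivatives of $\mathrm{kl}$ in $x$ are bounded uniformly in $t$. By Faà di Bruno's formula, the $A$-th derivatives of $e^{-\mathrm{kl}/b}$ and of $(\mathrm{kl}/b)e^{-\mathrm{kl}/b}$ are bounded by $C_Ab^{-A/2}e^{-\mathrm{kl}/(2b)}$. The required estimate thus holds for $K_{t,b}$ and for $b\,\partial_bK_{t,b}$. It extends to $H_t$, directly if $b'\ge2b$ and by (5.3) otherwise. $\square$

**Lemma 5.3.** *The function $y\mapsto\Phi(y,\sigma)$ is even and convex. For $\sigma>0$,*
$$|\partial_y\Phi|\le C(|y|+\sigma)^{p-1},\qquad0\le\partial_y^2\Phi\le C\sigma^{p-2}.$$
*For $\sigma\ge0$ and $0<z\le1$,*
$$\Phi(y,\sigma)-\Phi(0,\sigma)\ge cz^{2-p}\big(|y|^p-z^p\sigma^p\big).$$

*Proof.* The case $\sigma=0$ is clear, and by homogeneity we may take $\sigma=1$. We have $|\partial_y\Phi|\le p\,\mathbb E|y+G|^{p-1}$. The second derivative is the convolution of the Gaussian density with $p(p-1)|y|^{p-2}$ if $p>1$, and with twice the Dirac mass if $p=1$. It is therefore positive and bounded.

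Since $\Phi(y,1)\ge|y|^p$, it follows that $\Phi(y,1)-\Phi(0,1)\ge c\min(y^2,|y|^p)$. Finally, $\min(y^2,|y|^p)\ge z^{2-p}(|y|^p-z^p)$, as one sees by separating $|y|\le z$ from $|y|>z$. $\square$

The next lemma recalls two known results, in which the constants are absolute.

**Lemma 5.4.** (i) (Talagrand [17, Theorem 1.4].) *Let $X_1,\dots,X_n$ be independent, and let $Z=\sup_\phi\sum_i\phi(X_i)$, where $\phi$ runs over a countable class of measurable functions. Assume that $|\phi|\le U$ for all $\phi$ and that $\mathbb E\sup_\phi\sum_i\phi^2(X_i)\le v$. Then, for $y>0$,*
$$\mathbb P(|Z-\mathbb EZ|\ge y)\le C\exp\big(-c\min\{y^2/v,\ y/U\}\big).$$

(ii) (Rio [15, Theorem 4.1].) *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with $0<\mathbb E\xi_1^4<\infty$. The quadratic Wasserstein distance between the law of $\sum_i\xi_i$ and $\mathcal N(0,n\mathbb E\xi_1^2)$ is at most $C(\mathbb E\xi_1^4/\mathbb E\xi_1^2)^{1/2}$, and hence at most $C\|\xi_1\|_\infty$.*

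Lemmas 5.1–5.4 are the only ones used in the proof of Proposition 3.4, which we may now apply.

**Lemma 5.5.** *There exist $\kappa_1>0$ and $C_0\ge1$ such that the following holds with $\eta_n=n^{-\kappa_1}$. Let $f\in\Sigma(\beta)$ with $\beta\in[\gamma_0,2]$, let $\ell\ge1$ and let $s(2)+\ell\le s\le s(\gamma_-)$. With probability at least $1-\exp(-n^\kappa)$:*

(i) *$S(s,\ell)\ge V-\eta_n$;*

(ii) *if $s-\ell\ge s(\beta)$, then $S(s,\ell)\le V+\eta_n+C_0e^{-(s-s(\beta))/2}$;*

(iii) *if $e^{-\ell}\ge\eta_n$ and $S(s,\ell)\le V+9Qe^{-\ell}$, then $\|T_{b(s)}f-T_{b(s-\ell)}f\|_p\le C\nu_{s-\ell}$.*

*Proof.* Let $b=b(s)$ and $b'=b(s-\ell)\le n^{-2/5}$, and take the kernel (3.2a). Set
$$\bar B=\frac{T_bf-T_{b'}f}{\varkappa(\ell)\nu_s},\qquad\bar\sigma=\frac{(1-b/b')\sigma_f}{\varkappa(\ell)\nu_s},\qquad\bar M^p=\int_0^1\Phi(\bar B,\bar\sigma),\qquad\bar M_0^p=\int_0^1\Phi(0,\bar\sigma).$$
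By Proposition 3.4, $|S(s,\ell)-\bar M|\le Cn^{-\kappa}$ with the stated probability.

If $t(1-t)\ge\sqrt{b'}$ and $b_1,b_2\in\{b,b'\}$, Lemma 5.2(i) gives
$$\int_0^1K_{t,b_1}K_{t,b_2}=\frac{Z_t\big(b_1b_2/(b_1+b_2)\big)}{Z_t(b_1)Z_t(b_2)}=\frac{1+O(\sqrt{b'})}{\sqrt{2\pi t(1-t)(b_1+b_2)}}.$$
For these $t$, we obtain $\bar\sigma^2(t)=f(t)(2\pi t(1-t))^{-1/2}(1+O(\sqrt{b'}))$. For all $t$, we have $\bar\sigma^2(t)\le C(t(1-t))^{-1/2}$. Hence the $L^2$ distance between $\bar\sigma$ and $f^{1/2}(2\pi t(1-t))^{-1/4}$ is at most $Cb'^{1/8}$, and
$$|\bar M_0-V|\le Cn^{-1/20}.$$

Take $\kappa_1<\min(\kappa,1/20)$. We have $\bar M_0\le\bar M\le\bar M_0+\|\bar B\|_p$, and the left inequality gives (i). If $s-\ell\ge s(\beta)$, Lemma 5.1 and (2.1) give $\|\bar B\|_p\le C\nu_{s(\beta)}/\nu_s$, which proves (ii).

Under the assumptions of (iii), $\bar M^p-\bar M_0^p\le Ce^{-\ell}$. Lemma 5.3 with $z=e^{-\ell/2}$ yields
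$$\|\bar B\|_p^p\le z^p\|\bar\sigma\|_p^p+Cz^{p-2}e^{-\ell}\le Cz^p.$$
Since $z\nu_s=\nu_{s-\ell}$, this proves (iii). $\square$

**Lemma 5.6.** *There exist an integer $d\ge1$ and $\theta_0>0$ such that the following holds for $q(t)=(d+1)t^d-1$, $f_\theta=1+\theta q$ and $\theta\in[\theta_0,2\theta_0]$. The density $f_\theta$ takes its values in $[3/4,5/4]$, and its Hölder constant of every order $\beta\le2$ is at most $L/2$. For $n$ large enough and every kernel (3.2a), with $\mu=\nu+b'$,*
$$\|Hf_\theta\|_2+\|\sigma_{f_\theta}\|_2\le C\mu,\qquad c\mu\le M(f_\theta)\le C\mu,\qquad\frac{\mathrm d}{\mathrm d\theta}M(f_\theta)\ge c\mu.$$

*Proof.* Let $\varrho(t)=(\int_0^1H_t^2(x)\,\mathrm dx)^{p/2}$. By Lemma 5.2(iii), $\int_0^1\varrho\le Cb^{-p/4}$. If $b\le1/d$, the same lemma gives $\varrho\ge c(d/b)^{p/4}$ on $[1-1/d,1]$, an interval on which $(d+1)t^d$ has integral at least $1-1/e$. These constants do not depend on $d$. We can therefore fix $d$ such that
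$$\frac12\int_0^1(d+1)t^d\varrho(t)\,\mathrm dt-2\int_0^1\varrho\ge b^{-p/4}\qquad\text{whenever }b\le1/d.$$
We then choose $\theta_0$ such that $2\theta_0d\le1/4$ and $2\theta_0(\|q'\|_\infty+\|q''\|_\infty)\le L/2$. This gives the assertions on $f_\theta$.

The moments of the beta distribution give
$$\int_0^1x^dK_{t,b}(x)\,\mathrm dx=\prod_{i=1}^d\frac{t+ib}{1+(i+1)b}.\tag{5.4}$$
This is a polynomial in $t$ whose coefficients are smooth functions of $b\in[0,1]$, and the derivative in $b$ of its leading coefficient does not vanish. Since $(b'-b)/(1-b/b')=b'$ and all norms on polynomials of degree at most $d$ are equivalent,
$$cb'\le\|Hq\|_p\le\|Hq\|_\infty\le Cb'.$$
Moreover $Hf_\theta=\theta Hq$, and $\sigma=\sigma_{f_\theta}$ satisfies $c\nu\le\|\sigma\|_p\le\|\sigma\|_2\le C\nu$. As $\Phi(y,\sigma)$ is of order $|y|^p+\sigma^p$, the first two estimates follow.

Let $F(\theta)=M(f_\theta)^p$. At the point $(y,\sigma)=(\theta Hq(t),\sigma(t))$, set $P=y\,\partial_y\Phi$ and $E=\Phi(y,\sigma)-\Phi(0,\sigma)$. Convexity gives $0\le E\le P$, and homogeneity gives $\sigma\partial_\sigma\Phi=p\Phi-P$. Since $\partial_\theta\sigma=q\sigma/(2f_\theta)$,
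$$F'(\theta)=\int_0^1\Big[\frac P\theta+\frac q{2f_\theta}(pE-P)\Big]+\frac p2\,\mathbb E|G|^p\,n^{-p/2}\int_0^1qf_\theta^{p/2-1}\varrho .$$
We have $1/\theta\ge4d$ and $(p+1)|q|/(2f_\theta)\le2d$. The first integral is thus at least $\int P\ge\int E$.

If $b\le1/d$, the last term is at least $c\nu^p$ by the choice of $d$, because $1/2\le f_\theta^{p/2-1}\le2$. Since $F\le\int E+C\nu^p$, we obtain $F'\ge cF$. If $b>1/d$, then $F\ge c$ and $\nu\le Cn^{-1/2}$, so that $F'\ge F-C\nu^p\ge F/2$. The last estimate follows in both cases. $\square$

The constant $J$ enters the lower bound through the following lemma on binary search.

**Lemma 5.7.** *Let $K\ge2$ and $1\le k\le K$. Consider a binary tree of depth at most $k$, in which each internal node $\omega$ asks whether $U\le u_\omega$, for some $u_\omega\in[0,1]$. Let $U$ be uniform on $[0,1]$ and set $z_\omega=-\log|U-u_\omega|$. With probability at least $1-9/K$, the nodes on the path of $U$ satisfy*
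$$\max_\omega z_\omega\le k\log2+C\sqrt K\log K,\qquad\sum_{\omega:\,U\le u_\omega}z_\omega\le\frac{k^2}{4J}+CK^{3/2}\log K.$$

*Proof.* Let $l=\lceil\sqrt K\rceil$. Since $z_\omega\ge0$, we may add arbitrary questions so that all paths have the same length $k'\le k+l\le3K$, a multiple of $l$. We cut the path into blocks of $l$ answers.

Given the first $i$ answers, $U$ is uniform on an interval, whose length we denote by $e^{-r_i}$. Hence, with probability at least $1-2K^{-2}$, the next node $\omega$ satisfies
$$z_\omega\le r_i+2\log K.\tag{5.5}$$

Give the weight $\big((l+1)\binom lj\big)^{-1}$ to each word of $l$ answers of which $j$ are positive. These weights sum to one. Given the past, the words whose conditional probability is smaller than $K^{-2}$ times their weight have total conditional probability at most $K^{-2}$. Let $h(y)=-y\log y-(1-y)\log(1-y)$, and recall that $\binom lj\le e^{lh(j/l)}$. With probability at least $1-K^{-2}$, the increase of $r_i$ over a given block is thus at most
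$$l\,h(j/l)+\log\big(K^2(l+1)\big),\tag{5.6}$$
where $j$ is the number of positive answers in the block.

With probability at least $1-9/K$, the bounds (5.5) and (5.6) hold along the whole path. Assume that they do. For $t\in[0,k']$, let $y(t)$ be the proportion of positive answers in the block containing $t$, and let $\rho(t)=\int_0^th(y(t'))\,\mathrm dt'$. There are at most $C\sqrt K$ blocks, and $\rho$ varies by at most $l\log2$ on each. Hence
$$z_\omega\le\rho(t)+C\sqrt K\log K$$
whenever $\omega$ and $t$ belong to the same block. This proves the first assertion, and shows that
$$\sum_{\omega:\,U\le u_\omega}z_\omega\le\int_0^{k'}y(t)\rho(t)\,\mathrm dt+CK^{3/2}\log K.$$

It remains to bound the integral. For $0\le x<1$, we apply Gibbs' inequality to the probability vector in (3.1):
$$h(y)\le\frac{y(1-x)+(1-y)}{\lambda(x)},\qquad\text{that is,}\qquad xy+\lambda(x)h(y)\le1.$$
The last inequality also holds for $x=1$. Let $\bar\rho=\rho(k')$, which we may assume positive. Taking $x=\rho(t)/\bar\rho$, we obtain $y\rho+\bar\rho\,\lambda(\rho/\bar\rho)\rho'\le\bar\rho$ almost everywhere. Integration over $[0,k']$ gives
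$$\int_0^{k'}y\rho\le k'\bar\rho-J\bar\rho^{\,2}\le\frac{k'^2}{4J}\le\frac{k^2}{4J}+CK^{3/2}.$$
This completes the proof. $\square$
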